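# CONFIDENCE ENVELOPES FOR COMPLETELY MONOTONE DENSITIES AND THE EXACT LIMIT OF FORECASTING

Claude

*Autonomous unpublished manuscript*

Suppose $n$ event times in a bounded window are drawn independently from a density that is the restriction of a completely monotone function, as in the common laws of aftershock decay. Linear programming gives a finite-sample confidence envelope for that function, with no tuning parameter, valid simultaneously in the window and at all later times. We bound the envelope on an event whose probability is at least the confidence level. On compact intervals inside the window its width is $O((\log n\,\log\log n/n)^{1/2})$. At a fixed later time $t$ its width is at most $n^{-\gamma(t)/2+o(1)}$, where $\gamma$ is an explicit elliptic integral. If the function is regularly varying with index $-q<0$, then at time $\tau H_n$, where $H_n$ is an explicit multiple of $\log n$, the envelope divided by the truth lies asymptotically between two Bessel series that depend only on $q$ and $\tau$. Under conditions on the mixing measure that every modified Omori law satisfies, no procedure valid for all completely monotone functions can improve the order, the exponent or either series. For these laws, a forecast at times $t_n\to\infty$ can have vanishing relative width if and only if $t_n=o(\log n)$. An exponential taper shortens the horizon to an explicit multiple of $(\log n)^{1/2}$.

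*AMS subject classifications.* Primary 62G15; secondary 62G05, 30E05, 41A30.

*Key words and phrases.* Simultaneous confidence intervals, completely monotone densities, extrapolation, linear programming, Bessel quadrature, Omori law.

## 1. Introduction.

Shape restrictions make it possible to bound the error of a density estimate without knowing a smoothness constant. Hengartner and Stark [11] used linear programming to construct finite-sample confidence envelopes for monotone and unimodal densities. Their application was to earthquake aftershocks, where hazard is customarily projected with the modified Omori law $(c+t)^{-q}$ and the reported uncertainty takes that law for granted. Monotonicity removes the parametric assumption, but at a high cost. The width of the envelope is typically of order $(\log n/n)^{1/3}$, and nothing prevents the density from dropping to zero as soon as observation stops.

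The Omori law, its exponentially tapered form and the stretched exponential law share a stronger qualitative property. Each is *completely monotone*, that is, a positive superposition of exponential decays. We determine what this assumption alone allows one to infer. Inside the observation window it gives nearly parametric accuracy. After the window it gives forecasts whose accuracy deteriorates at an explicit rate. Our main result, Theorem 5.2, describes how forecasting finally fails for laws of Omori type: at times of order $\log n$, the best possible confidence limits, divided by the truth, tend to two explicit constants that do not depend on the confidence level. One linear programming envelope is optimal in all three regimes.

Adaptive confidence statements under monotonicity, convexity or log-concavity have been developed in [4, 7, 21], among other places. Jewell [13] studied maximum likelihood for completely monotone densities, and Balabdaoui and Wellner [1] approached the problem through $k$-monotone densities. Linear programming bounds for mixtures appear in [8, 12].

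The closest work is that of Brown and Grabovsky [3], on the deterministic extrapolation of completely monotone functions. They found the worst-case exponent over all pairs of functions, which corresponds to the case $a=c=0$ of (4) below. For a *given* function they derived optimality conditions, and they solved the problem for a single exponential. Theorem 5.1 finds the exponent at each member of a large class that includes the Omori laws. A horizon of order $\log n$ is also known in the unseen species problem, where the data are of a different kind; see [18, 19] for minimax rates. We know of no earlier determination of the exact limits at the horizon.

Fix $0\le a<b<\infty$ and $0<\alpha<1/2$. For a measure $\nu$ on $[0,\infty)$ write $\hat\nu(z)=\int e^{-sz}\nu(ds)$. Let $\mathscr M$ be the set of functions $g=\hat\nu$, $\nu\ge0$, that are finite on $(0,\infty)$ and satisfy $\int_a^b g=1$.

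*Assumptions and conditions.* Throughout we assume:

**A.** $X_1,\dots,X_n$ are iid on $(a,b]$ with density $f=\hat\mu\in\mathscr M$.

Coverage needs nothing else. Statements about width use the following conditions, where $0\le c<\infty$ and $s_0$ is the smallest point of the support of $\mu$.

**U($c$).** $\int e^{\sigma s}\mu(ds)<\infty$ for every $\sigma<c$.

**L($c$).** For every $\sigma>c$ there is $s_\sigma\ge0$ such that $\mu(ds)\ge e^{-\sigma s}\,ds$ on $[s_\sigma,\infty)$.

**P.** $\mu$ has a density $m$ that is bounded away from zero on compact subsets of $(s_0,\infty)$.

Condition U(0) always holds. Conditions L($c$) and P are used only to show that our bounds cannot be improved. The Omori law $(c+t)^{-q}$ satisfies all three.

We call a confidence interval or envelope *valid* if its coverage probability is at least $1-\alpha$ at every member of $\mathscr M$. Our lower bounds hold at a fixed $f$ and apply to all valid procedures, including those designed with that $f$ in mind.

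## 2. A confidence region for $f$.

We combine the construction of [11] with the now standard device of using many scales at once (see, e.g., [7]). For $1\le j\le\log_2n$, divide $(a,b]$ into $2^j$ equal cells, said to be of level $j$. Let $F_n(I)$ be the fraction of the observations in $I$, and put
$$e_j=\left(\frac{\log(2\cdot4^j/\alpha)}{n}\right)^{1/2}.$$
Define $\mathscr D$ to be the set of $g\in\mathscr M$ such that
$$\left|\Big(\int_Ig\Big)^{1/2}-F_n(I)^{1/2}\right|\le e_j\quad\text{for every $j$ and every cell $I$ of level $j$.}\tag{1}$$

Let $E_n$ be the event $\{f\in\mathscr D\}$. Kullback–Leibler divergence dominates squared Hellinger distance, so by Chernoff's bound $f$ violates a given constraint of level $j$ with probability at most $2e^{-ne_j^2}=\alpha4^{-j}$. Summing over the cells gives $\mathbf P_f(E_n)\ge1-\alpha$. Hence the functions
$$l(t)=\inf_{g\in\mathscr D}g(t),\qquad u(t)=\sup_{g\in\mathscr D}g(t)\tag{2}$$
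satisfy, for every $n$ and every $f\in\mathscr M$,
$$\mathbf P_f\{l(t)\le f(t)\le u(t)\text{ for all }t>0\}\ge1-\alpha.\tag{3}$$

## 3. Bounds from finite mixtures.

Each constraint in (1) confines a linear functional of the mixing measure to an interval. The problems (2) are therefore linear programs over positive measures on the half-line, with finitely many constraints. Their analysis rests on a classical comparison, due in essence to Markov and Krein, in which one finite mixture bounds all its competitors both before and after the data.

**LEMMA 3.1.** *Let $x_1<\dots<x_N$, and let $\nu\ge0$ have infinite support and $\hat\nu(x_1)<\infty$. There is a finitely supported $\nu_*\ge0$ with $\hat\nu_*(x_j)=\hat\nu(x_j)$ for all $j$, such that every $\nu'\ge0$ with these same $N$ values satisfies*
$$\hat\nu'(t)\ge\hat\nu_*(t)\quad(t<x_1),\qquad(-1)^N\{\hat\nu'(t)-\hat\nu_*(t)\}\ge0\quad(t>x_N).$$

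PROOF. With $y=e^{-s}$, the functions $y^{x_j-x_1}$ form a Chebyshev system on $[0,1]$. The image of $e^{-x_1s}\nu(ds)$ has infinite support, so its moment vector is interior to the moment cone. By the theorem on principal representations [15, Chapter II], the same moments are attained by a measure with $\lfloor N/2\rfloor$ atoms in $(0,1)$ and, if $N$ is odd, one more at $y=1$. Transforming back defines $\nu_*$.

Let $Q(s)=e^{-ts}-\sum_j\beta_je^{-x_js}$, with the $\beta_j$ chosen so that $Q$ has a double zero at each positive atom of $\nu_*$ and, if $N$ is odd, a zero at $0$. By Descartes' rule for exponential sums, these $N$ conditions have a unique solution, $Q$ has no further real zeros, and its coefficients alternate in sign when ordered by exponent. Thus $Q$ has one sign on $[0,\infty)$, that of its most slowly decaying term. This sign is $+$ if $t<x_1$ and $(-1)^N$ if $t>x_N$. Finally, $\hat\nu'(t)-\hat\nu_*(t)=\int Q\,d\nu'$. ∎

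## 4. Width inside the window.

The theorems of this section and the next are proved in the Appendix. Constants, and the meaning of "large $n$," may depend on $f$, $a$, $b$, $\alpha$ and the other fixed quantities in a statement. They never depend on the sample.

**THEOREM 4.1.** *Let $a<a_1<b_1<b$.*

(i) *For large $n$, on $E_n$,*
$$\sup_{a_1\le t\le b_1}\{u(t)-l(t)\}\le C\left(\frac{\log n\,\log\log n}{n}\right)^{1/2}.$$

(ii) *If* L($c$) *holds for some $c$, there is $C'>0$ such that every valid envelope on $[a_1,b_1]$ has maximal width at least $C'(\log n\,\log\log n/n)^{1/2}$, with $\mathbf P_f$-probability at least $1-2\alpha-o(1)$.*

This is the rate found in [9] for a known ball of analytic functions in Gaussian noise. Here no numerical bound on the function has to be supplied.

Even without L($c$), little can be gained over (2), inside the window or after it.

**THEOREM 4.2.** *Suppose $f$ is bounded on $(a,b]$. Let $t_n>a$ be arbitrary, and let $W_n$ be the largest value of $u(t_n)-l(t_n)$ on $E_n$. Every valid interval for $f(t_n)$ has length at least $W_n/\{3(\log n)^3\}$, with $\mathbf P_f$-probability at least $1-2\alpha-o(1)$.*

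## 5. Width beyond the window.

### 5.1. *Fixed times.*

Let $p(y)=(y-a)(y-b)(y+a+2c)(y+b+2c)$, and define
$$\frac1\kappa=\int_b^\infty\frac{dy}{\sqrt{p(y)}},\qquad\gamma(t)=\kappa\int_t^\infty\frac{dy}{\sqrt{p(y)}},\qquad H_n=\frac\kappa2\log n.\tag{4}$$
Equivalently, $\kappa=(b+c)/K$, where $K$ is the complete elliptic integral of the first kind with modulus $(a+c)/(b+c)$. The function $\gamma$ decreases from $\gamma(b)=1$, and $\gamma(t)\sim\kappa/t$ as $t\to\infty$. When $a=c=0$,
$$\gamma(t)=\frac2\pi\arcsin\frac bt,\qquad H_n=\frac{b\log n}{\pi}.$$

**THEOREM 5.1.** *Let $0<\delta<1$.*

(i) *Assume* U($c$) *and let $b_2>b$. For large $n$, on $E_n$,*
$$u(t)-l(t)\le Cn^{-(1-\delta)\gamma(t)/2}\quad\text{for all }t\ge b_2.$$

(ii) *Assume* L($c$) *and fix $t>b$. Every valid interval for $f(t)$ has length at least $n^{-(1+\delta)\gamma(t)/2}$, with $\mathbf P_f$-probability at least $1-2\alpha-o(1)$.*

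REMARK. The number $\gamma(t)$ is the harmonic measure of the window in the half-plane $\operatorname{Re}z>-c$. The envelope does not use $c$, and members of $\mathscr D$ need not extend to that half-plane. Lemma 3.1 is what allows the envelope to attain this exponent nevertheless.

### 5.2. *The horizon for power laws.*

Let $q>0$. Write $\mathscr Z_r$ for the set of positive zeros of the Bessel function $J_r$. For $0<\tau<\infty$ define
$$\Theta_q^-(\tau)=\frac{4\tau^q}{\Gamma(q)}\sum_{x\in\mathscr Z_{q-1}}\frac{x^{2q-2}e^{-\tau x^2}}{J_{q-1}'(x)^2},\tag{5}$$
$$\Theta_q^+(\tau)=\Gamma(q+1)(4\tau)^q+\frac{4\tau^q}{\Gamma(q)}\sum_{x\in\mathscr Z_q}\frac{x^{2q-2}e^{-\tau x^2}}{J_q'(x)^2}.\tag{6}$$
Section A.6 shows that $\Theta_q^-<1<\Theta_q^+$ and that both tend to 1 as $\tau\downarrow0$. We extend them by continuity, so that $\Theta_q^\pm(0)=1$, $\Theta_q^-(\infty)=0$ and $\Theta_q^+(\infty)=\infty$.

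**THEOREM 5.2.** *Let $t_n\to\infty$ and $t_n/H_n\to\tau\in[0,\infty]$.*

(i) *Assume* U($c$), *that $f$ is regularly varying at infinity with index $-q$, and that $\tau<\infty$. For each $\varepsilon>0$ and large $n$, on $E_n$,*
$$\Theta_q^-(\tau)-\varepsilon\le\frac{l(t_n)}{f(t_n)}\le\frac{u(t_n)}{f(t_n)}\le\Theta_q^+(\tau)+\varepsilon.$$

(ii) *Assume* L($c$) *and* P, *that $m(s)/s^{q-1}$ has a finite positive limit as $s\downarrow0$, and that $\tau>0$. If*
$$\Theta_q^-(\tau)<\theta^-<\theta^+<\Theta_q^+(\tau),$$
*then every valid interval for $f(t_n)$ contains $[\theta^-f(t_n),\theta^+f(t_n)]$, with $\mathbf P_f$-probability at least $1-2\alpha-o(1)$.*

When both parts apply, the simultaneous envelope (2) is asymptotically as narrow, constants included, as any valid interval built for one time and one density.

REMARK. The proof explains the series. The data determine, with small error, the integral of $\varphi(\sqrt s)e^{-ds}$ against $\mu$, for a large constant $d$ and even functions $\varphi$ of exponential type slightly below $2\sqrt{H_n}$. They do not determine components of slightly higher frequency. Forecasting thus reduces to approximating a Gaussian from one side by band-limited functions. That extremal problem, with values given by (5) and (6), was solved by Carneiro, Littmann and Vaaler [6] for $q=1/2$ and by Carneiro and Littmann [5] in general. Our contribution is the reduction, in both directions and with the exact bandwidth.

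### 5.3. *The horizon for exponential decay.*

Suppose now that $s_0>0$. A constant background that is too small to detect eventually exceeds $f$, and the loss of relative accuracy is abrupt.

**THEOREM 5.3.** *Let $s_0>0$ and $t_n\to\infty$, and put $S_n=2(H_n/s_0)^{1/2}$.*

(i) *If* U($c$) *holds and $\limsup t_n/S_n<1$, then $\{u(t_n)-l(t_n)\}/f(t_n)\to0$ uniformly on $E_n$.*

(ii) *If* L($c$) *and* P *hold and $\liminf t_n/S_n>1$, then for each $M$ the upper endpoint of every valid interval for $f(t_n)$ exceeds $Mf(t_n)$, with $\mathbf P_f$-probability at least $1-\alpha-o(1)$.*

## 6. Earthquake aftershocks.

As in [11], model aftershock times as a Poisson process with intensity $\lambda$. Given that $n$ events fall in $(a,b]$, their times are iid with density $f=\lambda/\int_a^b\lambda$. If $\lambda$ is completely monotone, (3) bounds its whole future course relative to the expected count in the window. The following examples assume that this expected count is finite.

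For the modified Omori law, $m(s)\propto s^{q-1}e^{-cs}$, so both parts of Theorems 4.1, 5.1 and 5.2 apply. The tapered law $e^{-s_0t}(c+t)^{-q}$ models a transition of the kind proposed in [14]. Its mixing density is the same one shifted by $s_0$, and both parts of Theorems 4.1, 5.1 and 5.3 apply. The stretched exponential law $t^{\beta-1}\exp(-t^\beta)$, $0<\beta<1$, considered in [17], has $m(s)$ of order $s^{-\beta}$ at infinity. Both parts of Theorems 4.1 and 5.1 apply to it with $c=0$.

For $q=1/2$, Poisson summation turns (5) and (6) into theta functions:
$$\Theta_{1/2}^\pm(\tau)=\sum_{k=-\infty}^\infty(\pm1)^ke^{-k^2/\tau}.$$
The lower one is a rescaling of Kolmogorov's distribution function. More generally, when $2q$ is an integer, (5) is Kiefer's series [16] for the maximal norm of a $2q$-dimensional Brownian bridge.

TABLE 1. *Limits of the optimal confidence bounds divided by the true rate, for $q=1/2$*

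| $t/H_n$ | 1/4 | 1/2 | 1 | 2 |
|---|---|---|---|---|
| Lower | 0.963 | 0.730 | 0.301 | 0.036 |
| Upper | 1.037 | 1.271 | 1.773 | 2.507 |

The Morgan Hill sequence analyzed in [11] has 766 events in about 251 days and a fitted exponent of 0.554. Neglecting $a$ and $c$ gives $H_n\approx530$ days. This figure indicates a scale only: Table 1 is a limit as $\log n\to\infty$, and we have not solved the programs (2) for that catalog. For a fixed window and law, doubling $H_n$ requires squaring the number of events.

## 7. Discussion.

### 7.1. *Checking the restriction.*

Rejecting when $\mathscr D$ is empty gives a finite-sample test of complete monotonicity with level at most $\alpha$. Secondary aftershock sequences can violate both the shape restriction and the Poisson model, and our results do not cover them.

### 7.2. *Size of the programs.*

Apart from Theorem 4.2, the proofs use only levels with $2^j=O(\log n)$. The other theorems therefore remain true if (1) is imposed only for $2^j\le(\log n)^2$, which leaves $O((\log n)^2)$ constraints.

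### 7.3. *Remaining questions.*

We have not determined the best constant in Theorem 4.1. Nor have we found the exact horizon for laws, such as the stretched exponential, that fall between Theorems 5.2 and 5.3.

## APPENDIX

**Proofs of the theorems.** We write $H=H_n$ and take $n$ large. The symbols $C$ and $\rho$ denote positive constants that may change from line to line. They do not depend on $n$, on the sample or on the member of $\mathscr D$ considered.

### A.1. *Indistinguishable alternatives.*

Call a sequence $g_n\in\mathscr M$ *indistinguishable* from $f$ if $n\int_a^b(\sqrt{g_n}-\sqrt f)^2\to0$. The total variation distance between the two laws of the sample then tends to zero. Hence any valid intervals $I_n$ at times $t_n$ satisfy
$$\mathbf P_f\{g_n(t_n)\in I_n\}\ge1-\alpha-o(1).\tag{7}$$
They contain two such values with probability at least $1-2\alpha-o(1)$, and one of the two may be $f(t_n)$.

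Let $h=\hat\eta$ be finite on $(0,\infty)$, where $\eta$ is a signed measure with $\mu+\eta\ge0$. Put $\bar h=\int_a^bh$, and suppose $|\bar h|<1$. Then
$$g=\frac{f+h}{1+\bar h}\in\mathscr M,\qquad g-f=\frac{h-\bar hf}{1+\bar h}.\tag{8}$$
Since $f\ge f(b)>0$ in the window, these densities are indistinguishable from $f$ whenever $\sup_{(a,b]}|h|=o(n^{-1/2})$.

### A.2. *Proving Theorems* 4.1(i) *and* 4.2.

On $E_n$, let $g\in\mathscr D$ and $h=g-f$. By (1), every cell $I$ of level $j$ satisfies
$$\Big|\int_Ih\Big|\le4e_j\Big(\int_If\Big)^{1/2}+4e_j^2.\tag{9}$$
Fix $t\in(a,b)$, put $r=\min(t-a,b-t)/3$, and suppose $r\ge r_n=(\log n)^2/n$. Let $k=\lceil8\log n\rceil$. Choose the level $j$ whose cell length $\Delta$ satisfies $r/(20k)<\Delta\le r/(10k)$; this level is available for large $n$. By (9) and the mean value theorem, each such cell contained in $[t-r,t+r]$ has a point where
$$|h|\le\epsilon:=4e_j\{f(t-r)/\Delta\}^{1/2}+4e_j^2/\Delta.$$

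On the disc $|z-t|\le2r$ we have $|g(z)|\le g(a+r)\le1/r$, and likewise for $f$. So $|h|\le M:=2/r$ there. The Taylor polynomial $h_k$ of degree $k$ at $t$ is therefore within $M2^{-k}$ of $h$ on $[t-r,t+r]$. Let
$$P(x)=h_k(x)\{1-(x-t)^2/r^2\}^k,$$
and let $\|P\|$ be its maximum modulus on that interval, attained at $x_*$.

If $|x_*-t|>r/2$, then $\|P\|\le2M(3/4)^k$. Otherwise, Bernstein's inequality gives $|P'|\le5k\|P\|/r$ on the cell containing $x_*$, so $\|P\|\le\epsilon+M2^{-k}+\|P\|/2$. Since $h(t)=P(t)$, in both cases
$$|h(t)|\le2\epsilon+2M(3/4)^k\le C\{1+f(t-r)\}^{1/2}\left(\frac{j\log n}{nr}\right)^{1/2}.\tag{10}$$
For $t\in[a_1,b_1]$, $r$ is bounded below, $f(t-r)$ is bounded and $j=O(\log\log n)$. This proves Theorem 4.1(i).

Now let $f$ be bounded. By (10), the integral of $h^2$ over $\{t:r\ge r_n\}$ is at most $C(\log n)^3/n$. The rest of the window lies in two end cells of length $O(r_n)$, on which $\int(f+g)\le C(\log n)^2/n$ by (9). For $0\le\theta\le1$,
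$$(\sqrt{f+\theta h}-\sqrt f)^2\le\min(\theta^2h^2/f,\ \theta|h|).$$
Hence $f+h/(\log n)^3$, which belongs to $\mathscr M$, is indistinguishable from $f$, uniformly in $g$ and in the sample. For some sample in $E_n$ there is $g\in\mathscr D$ with $|h(t_n)|\ge W_n/3$. Fixing such a $g$ for each $n$ and applying (7) proves Theorem 4.2. ∎

### A.3. *Blaschke products.*

Let $-\sigma<\tilde a<\tilde b$. Define $\tilde p$, $\tilde\kappa$ and $\tilde\gamma$ as in (4), with $(\tilde a,\tilde b,\sigma)$ in place of $(a,b,c)$. The Green function of $\Pi=\{\operatorname{Re}z>-\sigma\}$ with a real pole $y$ is
$$\mathscr G(z,y)=\log\left|\frac{z+y+2\sigma}{z-y}\right|=\frac12\log\left(1+\frac{4(\operatorname{Re}z+\sigma)(y+\sigma)}{|z-y|^2}\right).\tag{11}$$
Let $\omega(dy)=(\tilde\kappa/\pi)|\tilde p(y)|^{-1/2}dy$ on $[\tilde a,\tilde b]$.

We use a classical description of this condenser; see [20] for the general theory. The function $\tilde\kappa\operatorname{Re}\int_z^\infty\tilde p^{-1/2}$ extends $\tilde\gamma$ continuously to $\overline\Pi$. It is harmonic off the segment $[\tilde a,\tilde b]$, equals 1 on the segment and vanishes on $\partial\Pi$ and at infinity. Its normal derivative has modulus $\tilde\kappa|\tilde p|^{-1/2}$ on each side of the segment. Thus
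$$\tilde\gamma(z)=\int\mathscr G(z,y)\,\omega(dy).$$
Direct integration gives $2\int(y+\sigma)\,\omega(dy)=\tilde\kappa$. By (11), therefore,
$$\tilde\gamma(z)\le\frac{\tilde\kappa(\operatorname{Re}z+\sigma)}{\operatorname{dist}(z,[\tilde a,\tilde b])^2},\qquad\frac{\tilde\gamma(z)}{\operatorname{Re}(1/z)}\to\tilde\kappa\ \text{ uniformly as }\operatorname{Re}z\to\infty.\tag{12}$$

Given $N$, put $\Lambda=N/\omega([\tilde a,\tilde b])$. Define nodes by $\omega([\tilde a,x_j])=(j-\frac12)/\Lambda$, and let
$$B(z)=\prod_{j=1}^N\frac{z-x_j}{z+x_j+2\sigma}.$$
We can prescribe the parity of $N$ and, up to $O(1)$, the value of $\Lambda$.

**LEMMA A.1.** *As $N\to\infty$:*

(a) $\max_{[\tilde a,\tilde b]}|B|\le e^{-(1-o(1))\Lambda}$.

(b) $|B'(x_j)|\ge e^{-\Lambda}/\{2(\tilde b+\sigma)\}$ *for every $j$.*

(c) $\log|B(z)|=-(1+o(1))\Lambda\tilde\gamma(z)$, *uniformly on subsets of $\Pi$ at positive distance from the segment.*

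PROOF. The nodes lie one in each of $N$ consecutive intervals of $\omega$-mass $1/\Lambda$, whose lengths tend to zero.

For (a), replace $\mathscr G$ by the continuous kernel $\min(\mathscr G,M)$. Its Riemann sums converge uniformly on the segment. By Dini's theorem, its potential increases uniformly to 1 there as $M\to\infty$.

For (b), note that $\mathscr G(x_j,y)$ increases as $y$ approaches $x_j$ from either side. For $i\ne j$, bound $\mathscr G(x_j,x_i)$ by its $\omega$-average over the interval between $x_i$ and the next node toward $x_j$. This gives $\sum_{i\ne j}\mathscr G(x_j,x_i)\le\Lambda\tilde\gamma(x_j)=\Lambda$.

For (c), moving $y$ within one of the $N$ intervals changes the last fraction in (11) by a factor $1+o(1)$, uniformly on the stated sets. The same is then true of $\mathscr G(z,y)$. ∎

### A.4. *Reduction to bounded analytic functions.*

**LEMMA A.2.** *Assume* U($c$). *Let $0<\delta<1$ and $b_2>b$. There are constants $\sigma$ and $d>\max(b,|\sigma|)$ such that, on $E_n$, each $g\in\mathscr D$ admits signed measures $\eta^-$ and $\eta^+$ with*
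$$f+\hat\eta^-\le g\le f+\hat\eta^+\quad\text{on }(b,\infty),\tag{13}$$
*and each $\eta=\eta^\pm$ satisfies*
$$\int e^{\sigma s}\,d|\eta|\le C,\qquad\int e^{\sigma s}\,d(\mu+\eta)_-\le n^{-\rho},\tag{14}$$
$$|\hat\eta(t)|\le Cn^{-(1-\delta)\gamma(t)/2}\quad(t\ge b_2),\tag{15}$$
$$|\hat\eta(z)|\le Ce^{-(1-\delta)H\operatorname{Re}(1/z)}\quad(\operatorname{Re}z\ge d).\tag{16}$$

Theorem 5.1(i) is immediate from (13) and (15).

PROOF. Choose $a<\tilde a<\tilde b<b$ and $-\tilde a<\sigma<c$ so close to $a$, $b$ and $c$ that $\tilde\kappa\ge(1-\delta/8)\kappa$ and $\tilde\gamma\ge(1-\delta/8)\gamma$ on $[b_2,\infty)$. This is possible because $\kappa$ is continuous in the parameters and $\tilde p/p\to1$ uniformly on $[b_2,\infty)$. Take $\Lambda=\frac12(1-\delta/2)\log n+O(1)$, with $N$ even for $\eta^-$ and odd for $\eta^+$.

We first interpolate the discrepancy at the nodes. Put
$$R(z)=B(z)\sum_{j=1}^N\frac{g(x_j)-f(x_j)}{B'(x_j)(z-x_j)}.$$
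By Theorem 4.1(i) and Lemma A.1(b), the coefficients of $1/(z-x_j)$ have total modulus at most $n^{-\delta/4+o(1)}$. The function $R$ is rational, vanishes at infinity and has no poles in $\overline\Pi$. It is therefore the Laplace transform of a real function $r$.

On $\partial\Pi$ we have $|B|=1$ and $|B'|\le CN$, so $|R|+|R'|\le n^{-\rho}/(1+|z|)$ there. Plancherel's theorem bounds the $L_2$ norm of $(1+s)e^{\sigma s}r(s)$, and the Cauchy–Schwarz inequality then gives
$$\int e^{\sigma s}|r(s)|\,ds\le Cn^{-\rho}.$$

Write $g=\hat\nu$ and $r=r_+-r_-$, and identify $r_\pm$ with measures. Let $\nu_0(ds)=n^{-1}e^{-(|\sigma|+1)s}ds$. The positive measures
$$\nu_1=\nu+r_-+\nu_0,\qquad\nu_2=\mu+r_++\nu_0$$
have infinite support, and their transforms agree at the nodes. Let $\nu_*$ be given by Lemma 3.1, and set
$$\eta=\nu_*-\mu-r_--\nu_0.$$
Comparing $\nu_*$ with $\nu_1$ at $t>b$ gives (13). Comparing it with $\nu_2$ at $t=-\sigma$ gives $\hat\nu_*(-\sigma)\le\hat\nu_2(-\sigma)\le C$, by U($c$). This proves (14).

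The function $\hat\nu_*-\hat\nu_2$ is analytic and bounded by $C$ in $\Pi$, and it vanishes at the nodes. By the maximum principle its modulus is at most $C|B|$. Hence $\hat\eta=(\hat\nu_*-\hat\nu_2)+R$ satisfies $|\hat\eta|\le C|B|$ outside any fixed neighborhood of the segment. Lemma A.1(c) gives (15). Together with (12), it gives (16) when $d$ is large enough. ∎

### A.5. *Band-limited functions.*

Let $\mathscr B(y)$ be the set of even entire functions of exponential type at most $2y$ that are real and bounded on $\mathbf R$. Write $\|\varphi\|$ for the supremum of $|\varphi|$ on $\mathbf R$.

**LEMMA A.3.** *Assume* U($c$) *and let $0<\delta<1/4$. There is $d>b$ such that the following holds on $E_n$, for all $t>d$ and all $\varphi\in\mathscr B(\sqrt{(1-4\delta)H})$. If $\varphi(\sqrt s)\le e^{-(t-d)s}$ for $s\ge0$, then*
$$l(t)\ge\int\varphi(\sqrt s)e^{-ds}\,d\mu-n^{-\rho}(1+\|\varphi\|).$$
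*If $\varphi(\sqrt s)\ge e^{-(t-d)s}$ for $s\ge0$, then*
$$u(t)\le\int\varphi(\sqrt s)e^{-ds}\,d\mu+n^{-\rho}(1+\|\varphi\|).$$

PROOF. Take $d$ and $\eta=\eta^\pm$ from Lemma A.2. By (14), the negative part of $e^{-ds}(\mu+\eta)$ has mass at most $n^{-\rho}$. In view of (13), it is enough to show that
$$\left|\int\varphi(\sqrt s)e^{-ds}\,d\eta\right|\le n^{-\rho}\|\varphi\|.\tag{17}$$

The Laplace transform of $v\mapsto\sin(2\sqrt{vs})/\sqrt s$ is $\sqrt\pi\,w^{-3/2}e^{-s/w}$. Inversion and Fubini's theorem give, for $\beta>0$,
$$S(y):=\int\frac{\sin(2y\sqrt s)}{\sqrt s}e^{-ds}\,d\eta=\frac{\sqrt\pi}{2\pi i}\int_{\operatorname{Re}w=\beta}e^{y^2w}w^{-3/2}\,\hat\eta(d+1/w)\,dw.$$
Take $\beta=\delta/d$. The point $z=d+1/w$ has $\operatorname{Re}z\ge d$ and lies in the closed disc with diameter $[0,d+1/\beta]$. Hence $\operatorname{Re}(1/z)\ge\beta/(1+\delta)$. By (16),
$$|S(y)|\le Ce^{-\delta\beta H}\quad\text{for }0\le y\le Y:=\sqrt{(1-3\delta)H}.$$

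Put $\epsilon=e^{-\delta\beta H/4}$, which is a negative power of $n$, and $\chi(x)=\{\sin(\epsilon x)/(\epsilon x)\}^4$. The odd function $x\varphi(x)\chi(x)$ has type at most $2Y$ and $L_1$ norm at most $C\epsilon^{-2}\|\varphi\|$. By the Paley–Wiener theorem it equals $\int_0^Y\psi(y)\sin(2xy)\,dy$, where $|\psi|\le C\epsilon^{-2}\|\varphi\|$. Therefore
$$\left|\int(\varphi\chi)(\sqrt s)e^{-ds}\,d\eta\right|=\left|\int_0^Y\psi S\right|\le CY\epsilon^2\|\varphi\|.$$
Finally, $0\le1-\chi(\sqrt s)\le\epsilon^2s$, and $\int se^{-ds}\,d|\eta|\le C$ by (14). This proves (17). ∎

### A.6. *Bessel quadrature.*

Standard facts about Bessel functions used below are in [22]. We also use the following theorem of Grozev and Rahman [10]. If $r>-1$ and $\varphi$ is an even entire function of exponential type at most 2 with $\int_0^\infty|\varphi(x)|x^{2r+1}dx<\infty$, then
$$\int_0^\infty\varphi(x)x^{2r+1}dx=2\sum_{x\in\mathscr Z_r}\frac{x^{2r}\varphi(x)}{J_r'(x)^2}.\tag{18}$$

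Let $\mu_q(ds)=s^{q-1}ds/\Gamma(q)$, so that $\hat\mu_q(\tau)=\tau^{-q}$. Let $\nu_q^\pm$ be the positive discrete measures, read off from (5) and (6), for which $\Theta_q^\pm(\tau)=\tau^q\hat\nu_q^\pm(\tau)$. All three measures have polynomial growth. Put
$$\mathscr J_r(x)=\Gamma(r+1)(2/x)^rJ_r(x)=\prod_{y\in\mathscr Z_r}(1-x^2/y^2).$$
This function is even and entire of type 1, and it is $O(|x|^{-r-1/2})$ as $x\to\pm\infty$.

For even entire $\varphi$ of type at most 2 with $\varphi(\sqrt s)\in L_1(\mu_q)$,
$$\int\varphi(\sqrt s)\,d\mu_q=\int\varphi(\sqrt s)\,d\nu_q^\pm.\tag{19}$$
For the minus sign this is (18) with $r=q-1$. For the plus sign, apply (18) with $r=q$ to $\{\varphi(x)-\varphi(0)\mathscr J_q(x)^2\}/x^2$, and use $\int_0^\infty J_q(x)^2x^{-1}dx=1/(2q)$.

The next construction is that of [5, 6]. We include the short proof.

**LEMMA A.4.** *For $\tau>0$ there are functions $P^\pm$ with $P^\pm(x^2)\in\mathscr B(1)$ and $P^\pm(s)=O(s^{-q-1/2})$ as $s\to\infty$, such that*
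$$P^-(s)\le e^{-\tau s}\le P^+(s)\quad(s\ge0),\qquad\int P^\pm\,d\mu_q=\tau^{-q}\Theta_q^\pm(\tau).$$

PROOF. Let $\Phi^-(s)=\mathscr J_{q-1}(\sqrt s)^2$ and $\Phi^+(s)=-s\mathscr J_q(\sqrt s)^2$. The product formula shows that $\mathscr J_r(\sqrt s)^{-2}$ is the moment generating function of a convergent sum of independent exponential variables. Hence, for $\operatorname{Re}s<0$,
$$\frac1{\Phi^\pm(s)}=\int_0^\infty e^{sy}v^\pm(y)\,dy,$$
where $v^-$ is a bounded density and $v^+$ is a distribution function. Both are positive on $(0,\infty)$. Define
$$P^\pm(s)=e^{-\tau s}-\Phi^\pm(s)\int_0^\tau e^{-s(\tau-y)}v^\pm(y)\,dy.\tag{20}$$
For $\operatorname{Re}s\le-1$ this equals $\Phi^\pm(s)\int_\tau^\infty e^{s(y-\tau)}v^\pm(y)\,dy$. The two expressions show that $|P^\pm|\le C(1+|\Phi^\pm|)$ in the whole plane, which gives the type.

The inequalities follow from the signs of $\Phi^\pm$. The decay follows because $\Phi^\pm(s)=O(s^{-q+1/2})$ and the integral in (20) is $O(1/s)$. Finally, $P^\pm(s)=e^{-\tau s}$ at every atom of $\nu_q^\pm$, so (19) gives the integrals. ∎

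The inequalities are strict almost everywhere, so $\Theta_q^-<1<\Theta_q^+$.

We shall also use the identity
$$e^{-\zeta x^2}=\int_{-\infty}^\infty G_\zeta(y)\cos(2xy)\,dy,\qquad G_\zeta(y)=(\pi\zeta)^{-1/2}e^{-y^2/\zeta},\tag{21}$$
valid for $\operatorname{Re}\zeta>0$ and all complex $x$.

**LEMMA A.5.** *Let $0<\theta<1$. As $T\to\infty$, uniformly for $z$ in compact subsets of $\{\operatorname{Re}z>0\}$,*
$$|\hat\nu_q^\pm(z/T)-\hat\mu_q(z/T)|\le T^{C}e^{-\theta T\operatorname{Re}(1/z)}.$$
*In particular, $\Theta_q^\pm(\tau)\to1$ as $\tau\downarrow0$.*

PROOF. Put $\zeta=z/T$. Let $\chi$ be smooth and even, supported in $[-1,1]$, and equal to 1 for $y^2\le\theta$. Split $G_\zeta$ in (21) as $\chi G_\zeta+(1-\chi)G_\zeta$. The first part gives an even Schwartz function of type at most 2, to which (19) applies. For any fixed $k$, integration by parts bounds the contribution of the second part by
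$$(1+|x|)^{-k}\,T^Ce^{-\theta T\operatorname{Re}(1/z)}.$$
For large $k$, $(1+\sqrt s)^{-k}$ is integrable against $\mu_q$ and $\nu_q^\pm$. ∎

### A.7. *Proving Theorems* 5.2(i) *and* 5.3(i).

For Theorem 5.2(i), fix $\tau'>\tau$ and choose $\delta>0$ with $\tau/\tau'<1-4\delta$. Let $d$ be given by Lemma A.3, and put $T=(t_n-d)/\tau'$. Then $T\to\infty$ and eventually $T\le(1-4\delta)H$. Take $P^\pm$ from Lemma A.4 at $\tau'$. Lemma A.3 applies to $\varphi(x)=P^\pm(Tx^2)$ and gives
$$\int P^-\,d\pi_T-o(1)\le\frac{l(t_n)}{f(T)}\le\frac{u(t_n)}{f(T)}\le\int P^+\,d\pi_T+o(1),$$
where $\pi_T$ is the image of $e^{-ds}\mu(ds)/f(T)$ under $s\mapsto Ts$. Here we used $n^{-\rho}/f(T)\to0$, which holds because $T=O(\log n)$.

For $y>0$, $\hat\pi_T(y)=f(d+Ty)/f(T)\to y^{-q}$. By the continuity theorem, $\pi_T\to\mu_q$ vaguely. Potter's bound [2, Theorem 1.5.6] gives $f(x)/f(x')\le C(x'/x)^{q+1/4}$ for $d\le x\le x'$. Hence, for $s\ge1$,
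$$\pi_T([0,s])\le e\,f(d+T/s)/f(T)\le Cs^{q+1/4}.$$
Since $P^\pm(s)=O(s^{-q-1/2})$, it follows that $\int P^\pm d\pi_T\to(\tau')^{-q}\Theta_q^\pm(\tau')$. Also $f(t_n)/f(T)\to(\tau')^{-q}$. Letting $\tau'\downarrow\tau$ proves Theorem 5.2(i).

For Theorem 5.3(i), choose $\varepsilon\in(0,1)$ and $\delta\in(0,1/4)$ so that eventually $t_n\sqrt{s_0}\le(2-\varepsilon)Y$, where $Y=\sqrt{(1-4\delta)H}$. Take $d$ from Lemma A.3 and put $t=t_n-d$. Define
$$\psi(v)=\int_{-Y}^YG_t(y)\cos(2y\sqrt v)\,dy.$$
We claim that, for all $v\ge-s_0$,
$$|e^{-tv}-\psi(v)|\le D(v):=4e^{-\varepsilon Y^2/t}\{2+\cos(2Y\sqrt v)\}.\tag{22}$$
For $v\ge0$, (21) bounds the left side by $e^{-Y^2/t}$. For $v=-\xi^2$ with $0<\xi\le\sqrt{s_0}$, it bounds the left side by
$$2\int_Y^\infty G_t(y)e^{2y\xi}\,dy=e^{t\xi^2}\operatorname{erfc}\{(Y-t\xi)/\sqrt t\}.$$
If $t\xi\le Y$, this is at most $e^{2Y\xi-Y^2/t}$. If $t\xi>Y$, it is at most $2e^{(2-\varepsilon)Y\xi}\le2e^{2Y\xi-\varepsilon Y^2/t}$. Since $e^{2Y\xi}\le2\cosh(2Y\xi)$, the claim follows.

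The functions $\varphi^\pm(x)=e^{-ts_0}(\psi\pm D)(x^2-s_0)$ belong to $\mathscr B(Y)$, and by (22) they bracket $e^{-tx^2}$. Their norms are at most $Ce^{2Y\sqrt{s_0}}=n^{o(1)}$. For $x^2\ge s_0$ they differ by at most $24e^{-ts_0-\varepsilon Y^2/t}$, and $Y^2/t\ge s_0t/4$. Lemma A.3 therefore gives
$$u(t_n)-l(t_n)\le Ce^{-(1+\varepsilon/4)s_0t_n}+n^{-\rho}.$$
On the other hand, $f(t_n)=e^{-(s_0+o(1))t_n}=n^{-o(1)}$. This proves Theorem 5.3(i). ∎

### A.8. *Proving Theorems* 4.1(ii) *and* 5.1(ii).

From now on assume L($c$), take $\sigma>c$, and use Section A.3 with $(\tilde a,\tilde b)=(a,b)$. Put
$$V(z)=e^{-s_\sigma(z+\sigma)}(z+\sigma+1)^{-2}.$$
Let $\Psi$ be a real rational function with no poles in $\overline\Pi$ and with $|\Psi|\le M$ on $\partial\Pi$. Laplace inversion along $\partial\Pi$ shows that $V\Psi$ is the transform of a function supported in $[s_\sigma,\infty)$ and bounded in modulus by $Me^{-\sigma s}$. Thus
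$$V\Psi=\hat\eta\quad\text{for a signed measure with }|\eta|\le M\mu.\tag{23}$$

For Theorem 5.1(ii), take $\Lambda=\frac12(1+\delta/2)\log n+O(1)$ and $h=VB$. By (23), we may use $h$ in (8). By Lemma A.1(a), the resulting $g_n$ is indistinguishable from $f$. Since $\tilde\gamma(t)<1$, parts (a) and (c) of that lemma give
$$|g_n(t)-f(t)|=e^{-(1+o(1))\Lambda\tilde\gamma(t)}.$$
This exceeds $n^{-(1+\delta)\gamma(t)/2}$ if $\sigma$ is close enough to $c$. Now apply (7).

For Theorem 4.1(ii), let $\xi(z)$ be a real affine function of $1/(z+\sigma+1)$ that maps $[a,b]$ onto $[-1,1]$. Parametrize the window by $\xi(t)=\cos\phi$, $0\le\phi\le\pi$, so that $|dt/d\phi|\le C$. For a small $\varepsilon>0$, put
$$k=\lfloor\varepsilon\log n\rfloor,\qquad M=\lfloor\sqrt k\rfloor,\qquad A=\varepsilon(k\log k/n)^{1/2}.$$
Choose $M$ equally spaced angles $\phi_i$ spanning the image of $[a_1,b_1]$, and let $y_i$ be the corresponding times. With $T_j$ the Chebyshev polynomials, define
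$$K_i(z)=\frac2k\sum_{j=1}^k\cos(j\phi_i)\,T_j(\xi(z)),\qquad h_i=AVK_i.$$
On $\partial\Pi$, $|AK_i|\le2AC^k\le1$ if $\varepsilon$ is small. So (23) and (8) give densities $g_i\in\mathscr M$.

Summing the cosines shows that $K_i(y_i)=1+O(1/k)$ and that $|K_i|\le C/(1+k|\phi-\phi_i|)$ in the window. Consequently, with integrals over the window,
$$\int|h_i|\le\frac{CA\log k}k,\qquad\int h_i^2\le\frac{CA^2}k,\qquad\int|h_ih_j|\le\frac{CA^2\log k}{k^{3/2}}\quad(i\ne j).$$
It follows that $|g_i(y_i)-f(y_i)|\ge c_1A$ for some $c_1>0$. It also follows that the numbers $\Delta_{ij}=\int(g_i-f)(g_j-f)/f$ satisfy
$$n\Delta_{ii}\le C\varepsilon^2\log k,\qquad\max_{i\ne j}n|\Delta_{ij}|\to0,$$
with $C$ independent of $\varepsilon$.

The likelihood ratio of $M^{-1}\sum_i\mathbf P_{g_i}$ to $\mathbf P_f$ has second moment
$$M^{-2}\sum_{i,j}(1+\Delta_{ij})^n\le M^{-1}k^{C\varepsilon^2}+1+o(1).$$
For small $\varepsilon$ this tends to 1, so the two laws merge in total variation. Consider the event that a valid envelope contains $f$ and has width less than $c_1A$ at every $y_i$. On this event it covers none of the $g_i$. The event thus has probability at most $\alpha$ under each $g_i$, and at most $\alpha+o(1)$ under $f$. Since the envelope misses $f$ with probability at most $\alpha$, Theorem 4.1(ii) follows. ∎

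### A.9. *Proving Theorems* 5.2(ii) *and* 5.3(ii).

The natural alternatives are rescaled versions of the measures $\nu_q^\pm$. Lemma A.5 does not place them close enough to $f$ in the window. The next lemma removes the excess with a correction that is negligible relative to $f$ at all times.

**LEMMA A.6.** *Assume* L($c$), *and let $\delta>0$ and $d>c$. Suppose that $\mu+\eta_n\ge0$, that $h_n=\hat\eta_n$ converges absolutely for $\operatorname{Re}z>-d$, and that, uniformly on compact subsets of this half-plane,*
$$|h_n(z)|\le n^{o(1)}\exp\Big\{-(1+\delta)H\operatorname{Re}\frac1{z+d}\Big\}.\tag{24}$$
*Then there are $g_n\in\mathscr M$, indistinguishable from $f$, such that uniformly in $t>0$,*
$$g_n(t)=(1+o(1))\{f(t)+h_n(t)\}+o(f(t)).$$

PROOF. Choose $\sigma\in(c,d)$ with $\tilde\kappa<(1+\delta)\kappa$, and take $\Lambda=\frac12\log n+O(1)$. The inequality
$$\tilde\gamma(z)<(1+\delta)\kappa\operatorname{Re}\frac1{z+d}\tag{25}$$
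holds on $\partial\Pi$, where its left side vanishes. By (12), it also holds for all $z\in\overline\Pi$ of large modulus. It therefore holds on the boundary of a large half-disc and, by continuity, on a nearby simple closed contour $\mathscr C\subset\Pi$ surrounding $[a,b]$.

Put $W=VB$. By (24), (25) and Lemma A.1(c), $|h_n/W|\le n^{-\rho}$ on $\mathscr C$. Let $Q$ be the sum of the principal parts of $h_n/W$ at the nodes. The Cauchy integral
$$\frac1{2\pi i}\oint_{\mathscr C}\frac{h_n(\zeta)}{W(\zeta)}\,\frac{d\zeta}{\zeta-z}$$
equals $h_n/W-Q$ inside $\mathscr C$ and $-Q$ outside. Hence $|Q|\le Cn^{-\rho}$ on $\partial\Pi$. Also, by Lemma A.1(a),
$$\sup_{[a,b]}|h_n-WQ|\le Cn^{-\rho}\sup_{[a,b]}|W|=o(n^{-1/2}).$$

The rational function $BQ$ has no poles in $\overline\Pi$. By (23), $WQ$ is the transform of a measure $\eta_n'$ with $|\eta_n'|\le\theta_n\mu$, where $\theta_n=Cn^{-\rho}$. Therefore
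$$\mu+(1-\theta_n)(\eta_n-\eta_n')=(1-\theta_n)(\mu+\eta_n)+\{\theta_n\mu-(1-\theta_n)\eta_n'\}\ge0.$$
Apply (8) with $h=(1-\theta_n)(h_n-WQ)$, and note that $|WQ|\le\theta_nf$ on $(0,\infty)$. ∎

For Theorem 5.2(ii), write $m(s)\sim A_0s^{q-1}/\Gamma(q)$ as $s\downarrow0$. Then $s_0=0$ and $f(t)\sim A_0t^{-q}$. Fix $\varepsilon,\delta\in(0,1)$. By this asymptotic relation, P and L($c$), there is $d>c$ such that
$$(1-\varepsilon)A_0e^{-ds}\mu_q(ds)\le\mu(ds).$$
Put $T=(1+2\delta)H$. Let $\nu_T^\pm$ be $T^{-q}$ times the image of $\nu_q^\pm$ under $s\mapsto s/T$, and set
$$\eta_n^\pm=(1-\varepsilon)A_0e^{-ds}(\nu_T^\pm-\mu_q).$$
Then $\mu+\eta_n^\pm\ge0$, and the transform of $\eta_n^\pm$ is
$$h_n^\pm(z)=(1-\varepsilon)A_0T^{-q}\,(\hat\nu_q^\pm-\hat\mu_q)\Big(\frac{z+d}T\Big).$$
Lemma A.5 with $\theta=(1+\delta)/(1+2\delta)$ gives (24). Lemma A.6 then supplies two sequences $g_n^\pm$, indistinguishable from $f$, with
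$$\frac{g_n^\pm(t_n)}{f(t_n)}\to\varepsilon+(1-\varepsilon)\,\Theta_q^\pm\Big(\frac\tau{1+2\delta}\Big).$$
This includes the case $\tau=\infty$. For small $\varepsilon$ and $\delta$, the lower limit is below $\theta^-$ and the upper limit is above $\theta^+$. Theorem 5.2(ii) follows from (7).

For Theorem 5.3(ii), fix $s_1>s_0$ and $\delta>0$, and put $T=(1+\delta)H$ and $d=c+1$. The Laplace transform of $J_0(2\sqrt{Ts})$ is $\zeta^{-1}e^{-T/\zeta}$. Hence, for $\operatorname{Re}\zeta>0$,
$$\int_0^\zeta e^{-s_1y-T/y}\,\frac{dy}y=2K_0(2\sqrt{s_1T})-\int_{s_1}^\infty e^{-\zeta s}J_0\big(2\sqrt{T(s-s_1)}\big)\frac{ds}s,\tag{26}$$
where $K_0$ is the modified Bessel function. Indeed, the two sides have the same derivative and the same limit as $\zeta\to+\infty$.

Let $h_n(z)$ be $A_1$ times (26) at $\zeta=z+d$. It is the transform of a measure $\eta_n$ consisting of a positive atom at zero and a density of modulus at most $A_1e^{-ds}/s_1$ on $[s_1,\infty)$. By P and L($c$), $\mu+\eta_n\ge0$ if the constant $A_1>0$ is small. Integration along the segment from $0$ to $\zeta$ bounds the modulus of (26) by $e^{-x}/x$, where $x=T\operatorname{Re}(1/\zeta)$. So (24) holds.

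Finally, $K_0(2\sqrt{s_1T})=e^{-(2+o(1))\sqrt{s_1T}}$ and $f(t_n)\le Ce^{-s_0t_n}$, while the density part of $\eta_n$ contributes at most $f(t_n)$ in modulus. If $s_1-s_0$ and $\delta$ are small, the hypothesis on $t_n$ gives $\liminf s_0t_n/(2\sqrt{s_1T})>1$. Thus $h_n(t_n)/f(t_n)\to\infty$. Lemma A.6 and (7) complete the proof. ∎
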